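# Information Rents of a Learner Who Must Track Policy Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okumura (2025) shows that a buyer's algorithm can learn a stationary selling policy at the minimax rate, up to logarithms, and still hold an adaptive seller to her static monopoly revenue. That algorithm leaves the market for good when it detects a change of policy. We determine how much rent can be protected by an algorithm that must keep learning through $s$ changes. With $K$ actions, the least revenue to which the seller can be held is that of optimal price discrimination across $K^s$ intervals of types. Speed now has a cost. If dynamic regret is $o(T^{2/3})$, the seller can also identify and fully charge one type at each of the $K^s-1$ boundaries, which can nearly double her revenue. This threshold is sharp, and further speed is free: we construct an algorithm with dynamic regret $O(\sqrt{T\log T})$ that concedes nothing more. In both regimes the best ex ante rent guarantee is total surplus minus the conceded revenue, and it can be approached without knowing the seller's prior. Finally, every consistent algorithm that does not know the horizon permits full surplus extraction.

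## 1 Introduction

Platforms revise their policies from time to time, often for reasons unrelated to any one customer. Yahoo raised its sponsored-search reserve price in 2003 and changed reserve prices again in a 2008 experiment (Ostrovsky and Schwarz, 2023). An advertiser who delegates bidding to an algorithm would expect it to notice such a revision and learn the new terms.

This expectation conflicts with the known way of protecting the advertiser's information rent. Okumura (2025) studies repeated trade between a principal and an agent with a fixed private valuation. Standard learning algorithms reveal the valuation and lose the entire surplus. Okumura's guarded algorithms record the terms on offer before revealing anything, and exit permanently if those terms change. They preserve the static screening rent at essentially no cost in the rate of learning. But a single innocent revision can drive them out of the market. How much rent can an algorithm protect if it must survive a given number of revisions, and does the answer depend on how fast it learns?

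We answer both questions exactly. An algorithm tolerates $s$ changes if it has sublinear dynamic regret against every policy that is fixed in advance and changes at most $s$ times. An adaptive principal can spend each tolerated change on a test of the agent's valuation. With $K$ actions, a test sorts types into $K$ intervals, so she can price separately to $K^s$ intervals. We construct an algorithm against which she can do no better, whatever her prior.

Our main finding concerns speed. If regret is $o(T^{2/3})$, each test has $2K-1$ possible outcomes. A fast learner must keep sampling two actions when he is nearly indifferent between them, and cannot afford to do so otherwise. His hesitation identifies his valuation. Thus, with $n$ types, full surplus extraction is unavoidable for fast learners exactly when $n\le 2K^s-1$. For slower learners it is unavoidable exactly when $n\le K^s$. The two regimes coincide at $s=0$, which explains why speed is free in Okumura's setting.

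Hesitation is the only additional information that a fast learner must reveal. Ordinary elimination algorithms reveal much more, because the date at which an action is discarded depends on the size of its payoff gap. We design an elimination rule that uses the valuation only through a small tree of three-way comparisons. It tracks changes at the minimax rate, up to a logarithmic factor, and matches the lower bound on revenue for every prior.

**Related literature.** We use the model of Okumura (2025). The type-independent baseline, the threat of exit, the coupling with an auxiliary policy, and the passage to a limiting static mechanism all come from that paper. Its positive result corresponds to the case $s=0$ of Theorem 2.

The literature on optimizing against learners includes Braverman et al. (2018), Deng et al. (2019), and Arunachaleswaran et al. (2025). Closest to our extraction results, Brown et al. (2023) simulate best-response queries against a learner with unknown payoffs. They show that this is faster when the learner has low adaptive regret, and note an extension to dynamic regret. Our $K$-way test is such a query. What is new is the additional outcome forced by speed, together with algorithms that concede nothing beyond these tests. Interval partitions also arise in auctions with bounded communication (Blumrosen et al., 2007).

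Square-root regret for switching bandits is well known (Auer et al., 2002; Garivier and Moulines, 2011; Auer et al., 2019), but that work does not limit what play reveals. We borrow successive elimination (Even-Dar et al., 2006) and gap-dependent sampling of inferior actions (Abe and Long, 1999; Auer et al., 2019). Our change detector intersects confidence intervals, as in Shekhar and Ramdas (2023). A $T^{2/3}$ barrier with the same statistical origin appears for truthful bandit mechanisms (Devanur and Kakade, 2009; Babaioff et al., 2014), where exploration must not depend on bids.

**Roadmap.** Section 2 gives the model. Sections 3 and 4 describe what a principal can extract from any tracking algorithm. Sections 5 and 6 construct matching algorithms and find the best rent guarantee. Section 7 treats an unknown horizon, and Section 8 concludes. The appendix contains the proofs.

## 2 Model

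### 2.1 Repeated trade

The agent has a fixed private type in $\Theta=\{\theta_1<\dots<\theta_n\}\subset(0,1)$, where $n\ge2$. His actions are $0,\dots,K-1$, where $K\ge2$. In each of $T$ periods he chooses an action $a_t$. Simultaneously the principal chooses a *mechanism*, which assigns to every action an allocation in $\{0,1\}$ and a payment in $[0,1]$. Action $0$ opts out and always yields $(0,0)$.

The agent observes only the outcome $z_t$ of his own action. His utility from an outcome $z=(x,p)$ is $u_\theta(z)=\theta x-p$. The principal receives the payment and observes his action. This is Okumura's model, with the payment cap normalized to one and no zero type.

An *algorithm* $\mathcal L$ maps $(\theta,T)$ to a strategy, to which the agent is committed. An adaptive principal knows $\mathcal L$ and $T$ and may use any behavioral strategy. She has a full-support prior $\pi$, which the algorithm does not know. Write $\bar x_{i,T}$, $\bar p_{i,T}$, and $\bar u_{i,T}$ for the expected time-average allocation, payment, and utility of type $\theta_i$. The principal's value is
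$$V_T(\pi,\mathcal L)=\sup\sum_i\pi_i\bar p_{i,T},$$
where the supremum is over her strategies.

Let $\mathrm{AO}(\pi,\mathcal L)$ be the set of *asymptotically optimal* strategy sequences, those with revenue $V_T-o(1)$. The typewise and ex ante rent guarantees are
$$g_i(\pi,\mathcal L)=\inf_{\mathrm{AO}(\pi,\mathcal L)}\liminf_T\bar u_{i,T},\qquad U(\pi,\mathcal L)=\inf_{\mathrm{AO}(\pi,\mathcal L)}\liminf_T\sum_i\pi_i\bar u_{i,T}.$$

### 2.2 Tracking policy changes

A *$j$-change policy* draws mechanisms independently from a predetermined sequence of distributions $\mu_1,\dots,\mu_T$, with $\mu_t\ne\mu_{t-1}$ at no more than $j$ dates. Let $m_{t,a}\in[0,1]^2$ be the mean outcome of action $a$ under $\mu_t$. Worst-case cumulative *dynamic regret* is
$$D^j_T=\sup\ \mathbb E\sum_{t=1}^T\Bigl[\max_a u_\theta(m_{t,a})-u_\theta(m_{t,a_t})\Bigr],$$
where the supremum is over types and $j$-change policies. Every summand is nonnegative. Okumura calls an algorithm *consistent* if $D^0_T=o(T)$ and *rate-optimal* if $D^0_T=\widetilde O(\sqrt T)$.

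**Definition 1.** For integers $s\ge0$ and $0\le f\le s+1$, the class $\mathfrak L(s,f)$ consists of the algorithms with
$$D^s_T=o(T)\qquad\text{and}\qquad D^j_T=o(T^{2/3})\ \text{ for every }j<f.$$

The parameter $s$ is the number of changes tolerated, and $f$ records when the algorithm must be fast. There is no speed requirement if $f=0$. Speed is required only under stationarity if $f=1$, and against every $s$-change policy if $f=s+1$. Constants in asymptotic bounds may depend on $K$, $\Theta$, and $s$.

## 3 Limits of tracking algorithms

**Example 1 (Hesitation reveals the type).** There are two actions, buying and opting out, and the types are $0.2$, $0.4$, and $0.8$. Suppose the algorithm tolerates one change. The principal can post a test price for a short time, see whether the agent buys, and then set a final price. This divides the types into two groups.

Suppose also that the algorithm has stationary regret $D=o(T^{2/3})$. The principal now tests with a noisy price of mean $0.4+\delta$. The high type nearly always buys, and the low type buys $O(D)$ times. The middle type mostly opts out. But if $\delta T\gg D$, he must first rule out a mean price of $0.4-\delta$, which takes about $\delta^{-2}$ purchases. One can have both $\delta T\gg D$ and $\delta^{-2}\gg D$ precisely when $D\ll T^{2/3}$. The number of purchases then separates all three types, and the final price extracts the full surplus.

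The following definition describes what a sequence of such tests can reveal.

**Definition 2.** A *fine split* of a set of types uses at most $K-1$ cutoffs $c\in(0,1)$. Two types stay together if $\operatorname{sign}(\theta-c)\in\{-1,0,1\}$ is the same for both at every cutoff. A type equal to a cutoff is a *pivot* and forms its own cell. The split is *coarse* if no cutoff belongs to $\Theta$.

An *$(s,f)$-partition* is obtained from $\{\Theta\}$ in $s$ stages. At stage $j$, every cell is split with its own cutoffs, finely if $j\le f$ and coarsely otherwise. An *$(s,f)$-scheme* is such a partition together with a price $q_C\in C$ for each cell $C$. We write $q_i$ for the price in the cell of $\theta_i$.

**Theorem 1 (Unavoidable price discrimination).** *Let $\mathcal L\in\mathfrak L(s,f)$. For every $(s,f)$-scheme, the principal has a sequence of strategies under which*
$$(\bar x_{i,T},\bar p_{i,T})\longrightarrow(1,q_i)\,\mathbf 1\{\theta_i\ge q_i\}\qquad\text{for every }i.$$

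The principal runs one short test per stage and then posts the price of the cell she has found. In each test, adjacent actions are almost equally good at a cutoff. A type between two cutoffs uses one action heavily, while a pivot is forced to use two. With high probability each type faces a fixed sequence of $s+1$ stationary policies, so the regret guarantees apply to him.

## 4 The segmented screening benchmark

Define the best revenue from a scheme by
$$R_{s,f}(\pi)=\max_{(s,f)\text{-schemes}}\ \sum_i\pi_iq_i\mathbf 1\{\theta_i\ge q_i\}.$$
Let $u^*_{s,f}(\theta_i,\pi)$ be the minimum of $(\theta_i-q_i)_+$ over the maximizing schemes. For $s=0$, these are the static monopoly revenue and Okumura's static screening rent. Since there are only $s$ stages, $R_{s,s+1}=R_{s,s}$.

**Proposition 1.** *Let $0\le f\le s$.*

1. *$R_{s,0}(\pi)$ is the largest revenue from dividing $\Theta$ into at most $K^s$ intervals and posting one price in each. It is at least $\mathbb E_\pi\theta-K^{-s}$.*
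2. *$R_{s,f}(\pi)=\mathbb E_\pi\theta$ if and only if $n\le K^s+K^f-1$.*
3. *We have*
$$\frac{R_{s,f}(\pi)}{R_{s,0}(\pi)}\le1+\frac{K^f-1}{K^s},\qquad R_{s,f}(\pi)-R_{s,0}(\pi)\le(K^f-1)\max_i\pi_i\theta_i .$$
*The first bound is the supremum of the ratio over type sets and priors.*

Speed can therefore raise the principal's revenue by a factor approaching $2-K^{-s}$. The last inequality shows the limits of this effect. It is large when a few classes of customers carry much of the surplus, and small when surplus is spread thinly over many types.

**Corollary 1.** *Every $\mathcal L\in\mathfrak L(s,f)$ satisfies*
$$\liminf_TV_T(\pi,\mathcal L)\ge R_{s,f}(\pi),\qquad U(\pi,\mathcal L)\le\mathbb E_\pi\theta-R_{s,f}(\pi).$$
*In particular, no algorithm that tolerates one change guarantees the static screening rents for every prior.*

## 5 Robust tracking algorithms

We now construct a deterministic algorithm, *Guarded Tracking*, written $\mathsf{GT}(s,f,\varepsilon)$. The parameter $\varepsilon\in[0,\theta_1)$ matters only in Section 6. Let $\|\cdot\|$ be the maximum norm, and put
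$$\rho_\ell=\sqrt{2\log T/\ell},\qquad \kappa=\min_i(\theta_{i+1}-\theta_i).$$

### 5.1 Epochs and alarms

The algorithm runs at most $s+1$ *epochs*, each using only its own observations. An epoch consists of *rounds* $r=1,2,\dots$. In each round, a nonempty set of actions is played once each, in increasing order.

A *menu* is a list $w=(w_a)_a$ of points in $[0,1]^2$ with $w_0=(0,0)$. It *fits* the current epoch if, for every action $a$, the mean of every block of $\ell$ consecutive observations of $a$ is within $\rho_\ell$ of $w_a$. After each period, the algorithm checks whether some menu fits. If none does, an *alarm* sounds and the epoch ends at once. This test does not use the agent's type.

After alarm $s+1$, the algorithm enters a *fallback*. It plays action $1$ as long as that action delivers the good for a payment of at most $\varepsilon$. After the first exception it opts out forever.

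The first $f$ epochs are comparison epochs, and the others are commit epochs. Both kinds are defined below.

### 5.2 A simple rule: commit epochs

Let $N=\lceil T^{2/3}\rceil$. All actions are played in the first $N$ rounds. The agent then chooses the action $\hat a$ with the highest empirical utility, breaking ties toward the lowest index. In later rounds he plays only $\hat a$, except that he plays all actions in rounds divisible by $\lceil T^{1/3}\rceil$.

### 5.3 A rate-optimal rule: comparison epochs

Let $N=\lceil\sqrt T\rceil$. Initially every action is *active* and the agent is *ordinary*. An action retired at the end of round $r_a$ receives the revisit period $h_a=\lceil\sqrt{T/r_a}\rceil$. Action $a$ is played in round $r$ if $r\le N$, if $a$ is active, or if $a$ is retired and $h_a$ divides $r$. Retirements can occur during the first $N$ rounds, although they do not yet affect play.

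At the end of round $r$, let $S$ be the active set. For $a\in S$, let $(\hat x_a,\hat p_a)$ be the mean of its $r$ observations. Put $v_\theta(a)=\theta\hat x_a-\hat p_a$ and $\tau=5\rho_r$. The agent updates $S$ in three steps.

1. **Compare separated groups.** Repeat the following while the agent is ordinary and the sorted values $(\hat x_a)_{a\in S}$ have a consecutive gap larger than $2\tau/\kappa$. Divide $S$ at the lowest such gap into a lower group $S^-$ and an upper group $S^+$, and compute
$$\phi(\theta)=\max_{a\in S^+}v_\theta(a)-\max_{a\in S^-}v_\theta(a).$$
If $\phi(\theta)>\tau$, retire $S^-$. If $\phi(\theta)<-\tau$, retire $S^+$. Otherwise the agent becomes *marginal* for the rest of the epoch.

2. **Remove overpriced actions.** If the agent is still ordinary, retire every $a\in S$ with
$$\hat p_a>\min_{b\in S}\hat p_b+2K\tau/\kappa+\tau.$$

3. **Eliminate freely once marginal.** If the agent is marginal, retire every $a\in S$ with $v_\theta(a)<\max_{b\in S}v_\theta(b)-\tau$.

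Step 1 waits until two groups differ so much in allocation that at most one type can be undecided between them. Step 2 does not use the type. Step 3 uses it freely, but is reached only by a type that a comparison has already singled out.

### 5.4 Learning and rent-protection guarantees

**Theorem 2 (Robust tracking).** *Let $\mathcal L=\mathsf{GT}(s,f,\varepsilon)$.*

1. *For every $j<f$, $D^j_T=O(\sqrt{T\log T})$. If $f\le s$, then also $D^f_T=O(T^{2/3})$ and $D^s_T=O(T^{2/3}\sqrt{\log T})$. In particular, $\mathcal L\in\mathfrak L(s,f)$.*
2. *Against any sequence of strategies of the principal, $\liminf_T\bar u_{i,T}\ge0$ for every $i$.*
3. *If $\varepsilon=0$, then for every full-support prior and every $i$,*
$$V_T(\pi,\mathcal L)\longrightarrow R_{s,f}(\pi),\qquad g_i(\pi,\mathcal L)=u^*_{s,f}(\theta_i,\pi).$$

Together with Corollary 1, this shows that one algorithm minimizes the principal's limiting revenue over $\mathfrak L(s,f)$ for all priors simultaneously. The threshold is sharp at each stage $f+1\le s$. The bound $D^f_T=O(T^{2/3})$ is compatible with revenue $R_{s,f}$, whereas $D^f_T=o(T^{2/3})$ forces revenue at least $R_{s,f+1}$. Improving regret from $o(T^{2/3})$ to $O(\sqrt{T\log T})$ costs nothing further.

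For the regret bounds, every alarm certifies a real change with high probability. Between alarms, play is nearly optimal for any menu that fits. Retired actions are revisited often enough that an improvement is detected before much is lost.

For the revenue bound, each comparison sends the lower and higher types to disjoint sets of active actions. Hence at most $K-1$ distinct comparisons occur in an epoch, counted across all types. This remains true when the principal adapts her mechanisms within the confidence intervals. After $s$ epochs she has learned no more than an $(s,f)$-partition. In the last epoch, the common initial rounds confine her to a static mechanism within each cell.

## 6 Optimality of rent protection

Minimizing revenue need not maximize rent, because an optimal scheme may exclude some types. A positive fallback price removes this loss.

**Theorem 3 (The best rent guarantee).** *For $0<\varepsilon<\theta_1$ and every full-support prior,*
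$$U\bigl(\pi,\mathsf{GT}(s,f,\varepsilon)\bigr)\ge\mathbb E_\pi\theta-R_{s,f}(\pi)-\varepsilon.$$
*Consequently,*
$$\sup_{\mathcal L\in\mathfrak L(s,f)}U(\pi,\mathcal L)=\mathbb E_\pi\theta-R_{s,f}(\pi).$$

Once the principal sees that a type rejects her final price, she strictly prefers to trigger the fallback and sell to him at price $\varepsilon$. Trade becomes efficient, and her revenue rises by at most $\varepsilon$. Since the algorithm does not depend on $\pi$, knowing the prior would not help its designer.

In Example 1 with prior $(0.6,0.25,0.15)$, total surplus is $0.34$ and the results give the following division.

| Requirement on the algorithm | Least revenue | Best ex ante rent |
|---|---|---|
| Rate-optimal under stationarity | 0.20 | 0.14 |
| Tolerates one change | 0.29 | 0.05 |
| Both | 0.34 | 0 |

For $s=0$, the division in Theorem 3 is the buyer-optimal point of Bergemann et al. (2015). The first version of Okumura (2025) also considered a welfare-improving variant of its algorithm, and we do not claim the idea of serving excluded types as new. Theorem 3 is consistent with Okumura's Pareto optimality theorem. The fallback makes high prices slightly more attractive, so some types lose at priors where two prices are nearly tied.

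## 7 Extension: learning with an unknown horizon

An algorithm may be forced to tolerate changes even though its designer asked only for consistency. Call $\mathcal L$ *horizon-free* if, for each $\theta$, the strategies $\mathcal L(\theta,T)$ are truncations of one infinite-horizon strategy.

**Theorem 4.** *Let $\mathcal L$ be horizon-free and consistent. For every $\eta>0$, the principal has a strategy, independent of $T$ and $\pi$, under which $\liminf_T\bar p_{i,T}\ge\theta_i-\eta$ for every $i$.*

The results of any fixed sequence of tests could have arisen by chance under a noisy stationary policy. A horizon-free consistent algorithm must therefore recover from them. Unlike the no-regret extraction theorems of Brown et al. (2023) and Okumura (2025), Theorem 4 assumes nothing about performance against nonstationary policies. It implies that no doubling trick can remove the horizon from a guarded algorithm while keeping both consistency and rent protection.

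## 8 Conclusion

Each policy change that a learner tolerates multiplies by $K$ the number of market segments available to an adaptive principal. Regret below $T^{2/3}$ gives her the types on the boundaries as well. These are the only costs of tracking, and an algorithm that does not know her prior can limit her to them.

# Appendix

Throughout, $T$ is sufficiently large. "With high probability" means with probability tending to one.

## A Proof of the extraction result (Theorem 1)

**Parameters.** Let $G=1+D_T^{f-1}$ if $f\ge1$, and $G=1$ otherwise. Then $Q=D^s_T+G^{3/2}$ satisfies $1\le Q=o(T)$. Put
$$L=\lceil\sqrt{QT}\rceil,\qquad\delta=L^{-1/3},\qquad H=\lceil G^{1/2}L^{1/3}\rceil,\qquad\eta=\sqrt{Q/L}.$$
We have $L=o(T)$ and $Q=o(L)$, hence $G=o(L^{2/3})$. It follows that $\delta,\eta\to0$ and
$$G=o(H),\quad H=o(L),\quad H\delta^2\to0,\quad G/\delta=o(L),\quad D^s_T/\eta=o(L).\tag{1}$$

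**The strategy.** Fix a sequence of splits that produces the partition. The principal maintains a current cell, initially $\Theta$. At stage $j$, let $c_1<\dots<c_d$ be the cutoffs for that cell. She uses the following stationary policy for $L$ periods, with all draws independent.

- Action $k\in\{1,\dots,d\}$ allocates with probability $k/K$. It charges $1$ with probability $K^{-1}\sum_{l\le k}(c_l+\delta)$, and $0$ otherwise.
- Every action $k>d$ charges $1$ and does not allocate.

For $1\le k\le d$, the mean utility of action $k$ minus that of action $k-1$ is
$$(\theta-c_k-\delta)/K.\tag{2}$$

Let $Y_a$ count the selections of $a$ during the test. Let $C_k$ be the set of non-pivot types in the current cell that have exactly $k$ cutoffs below them. At a coarse stage, she moves to $C_k$, where $k$ is the most frequent action. At a fine stage, she moves to $C_k$ if $\{a:Y_a>H\}=\{k\}$, and to $\{c_k\}$ if this set is $\{k-1,k\}$. If the rule names no subcell, she chooses one arbitrarily.

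After stage $s$, with current cell $C$, she offers $(1,q_C-\eta)$ at action $1$ and $(0,0)$ at all other actions until the end.

**Reduction to a fixed policy.** Fix the true type $\theta$. Consider the reference policy that runs the tests for the cells containing $\theta$, and then posts the final price for its cell, regardless of play. This is an $s$-change policy. It can be coupled with the actual strategy so that play agrees until a test misclassifies $\theta$. It therefore suffices to show, under the reference policy, that all tests are correct with high probability and that the stated limits hold.

Play through test $j$ has the same law as under the $(j-1)$-change policy that continues test $j$ until period $T$. Regret summands are nonnegative, so expected regret during test $j$ is at most $D_T^{j-1}$. This is at most $D^s_T$ at every stage, and at most $G$ at a fine stage.

**Non-pivots.** Suppose $\theta\in C_k$. By (2), action $k$ is best by a margin bounded away from zero. The expected number of selections of other actions is $O(D^s_T)=o(L)$ at a coarse stage, and $O(G)=o(H)$ at a fine stage. By Markov's inequality, the test is correct with high probability.

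**Pivots.** Suppose $\theta=c_k$ at a fine stage. Action $k-1$ is best, action $k$ is worse by $\delta/K$, and every other action is worse by a margin bounded away from zero. Hence
$$\mathbb E[L-Y_{k-1}]\le KG/\delta=o(L),\qquad\mathbb EY_a=O(G)=o(H)\quad(a\ne k-1,k).$$
It remains to show that $\Pr(Y_k\le H)\to0$.

Consider an alternative $(j-1)$-change policy, with law $\Pr'$. It runs the same earlier tests and then continues test $j$ until $T$, with the probability of a charge at action $k$ lowered by $2\delta/K$. Action $k$ is now best by at least $\delta/K$, so
$$\Pr{}'(Y_k\le H)\le\frac{KG}{\delta(L-H)}\longrightarrow0.$$

Generate the outcomes of test $j$ from one i.i.d. sequence per action, revealing the next entry whenever that action is selected. The event $\{Y_k\le H\}$ is determined by the earlier history, the agent's randomization, the sequences of the other actions, and the first $H$ entries for action $k$. Only these $H$ entries have different laws under the two policies.

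The two charge probabilities differ by $2\delta/K$ and stay bounded away from $0$ and $1$. The Kullback–Leibler divergence of the $H$ entries is therefore $O(H\delta^2)$. Pinsker's inequality and (1) give
$$\Pr(Y_k\le H)\le\Pr{}'(Y_k\le H)+O(\delta\sqrt H)\longrightarrow0.$$

**The final price.** If $\theta\ge q_C$, each missed purchase costs at least $\eta$. The expected number of missed purchases is thus at most $D^s_T/\eta=o(L)$. If $\theta<q_C$, each purchase costs at least $\kappa-\eta$, so the expected number of purchases is $O(D^s_T)=o(L)$. The tests occupy $sL=o(T)$ periods, and the limits follow. ∎

## B The benchmark (Proposition 1 and Corollary 1)

*Proof of Proposition 1.* A split produces at most $K$ non-pivot intervals. A fine split also produces at most $K-1$ pivots, which cannot be divided further. An $(s,f)$-partition therefore has at most
$$(K-1)(1+K+\dots+K^{f-1})=K^f-1$$
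pivots and at most $K^s$ other cells, all of them intervals.

Conversely, write $\Theta$ as an ordered list of $K^s$ possibly empty intervals, with at most one extra type inserted after every $K^{s-f}$-th interval other than the last. At each stage, cut each current list into $K$ groups with equally many intervals, using an inserted type as the cutoff where there is one. This produces the list as an $(s,f)$-partition.

Taking $f=0$ proves the first claim of part 1. For the second, divide $(0,1)$ into $K^s$ intervals of equal length and charge the lowest type in each. By full support, a partition allows revenue $\mathbb E_\pi\theta$ exactly when all its cells are singletons. This gives part 2.

For part 3, take an optimal scheme and retain at most $K^s$ of its cells. Enlarge them to a partition of $\Theta$ into intervals and keep their prices. No retained cell loses revenue. Retaining the most profitable cells gives the first inequality, and discarding only pivots gives the second.

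For tightness we may assume $s\ge1$. Take $n=K^s+K^f-1$, $\theta_i=M^{i-n-1}$, and $\pi_i=c/\theta_i$, where $c$ normalizes the prior. Then $R_{s,f}=nc$ by part 2. Any one price earns at most $c/(1-1/M)$, so $R_{s,0}\le K^sc/(1-1/M)$. Let $M\to\infty$. ∎

*Proof of Corollary 1.* Apply Theorem 1 to an optimal scheme to get the revenue bound. The rent bound follows from $\bar u_{i,T}\le\theta_i-\bar p_{i,T}$. For the last claim, choose a prior for which $\theta_1$ is the unique optimal static price. The static rents then have mean $\mathbb E_\pi\theta-\theta_1$. Pricing the top type separately shows that $R_{1,0}(\pi)>\theta_1$, so these rents cannot all be guaranteed. ∎

## C Regret and individual rationality (Theorem 2, parts 1 and 2)

A *trimmed epoch* is an epoch without the period of its alarm, if it has one. Some menu fits every trimmed epoch. Put $b_T=\sqrt{T\log T}$ for a comparison epoch, and $b_T=T^{2/3}\sqrt{\log T}$ for a commit epoch.

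**Lemma A.1.** *Fix a type $\theta$ and any path of play. Let $w$ fit a trimmed epoch $I$, and write $u^*_w=\max_au_\theta(w_a)$ and $\Delta_a=u_w^*-u_\theta(w_a)$. Uniformly over paths,*
$$\Bigl\|\sum_{t\in I}(z_t-w_{a_t})\Bigr\|\le K\sqrt{2T\log T},\qquad\sum_{t\in I}\Delta_{a_t}=O(b_T).\tag{3}$$
*In a comparison epoch, every retired action satisfies $\Delta_a>\rho_{r_a}$.*

*Proof.* An action selected $\ell\geq1$ times contributes at most $\ell\rho_\ell\le\sqrt{2T\log T}$ to the first sum. For the rest of the proof we use $|u_\theta(z)-u_\theta(z')|\le2\|z-z'\|$ and $\Delta_a\le2$.

In a commit epoch, $\Delta_{\hat a}\le4\rho_N$. The rounds in which all actions are played occupy $O(T^{2/3})$ periods. The second sum is therefore at most $4T\rho_N+O(T^{2/3})=O(b_T)$.

In a comparison epoch, consider the update after round $r$. Every active action has $|v_\theta(a)-u_\theta(w_a)|\le2\rho_r$. We establish two facts about the update.

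First, whenever $a$ is retired, some action that remains active at that step has empirical utility above $v_\theta(a)+\tau$. This is immediate in Steps 1 and 3. In Step 2, the active values $\hat x_a$ differ by at most $2K\tau/\kappa$, so the cheapest action has this property. Hence $\Delta_a>\tau-4\rho_r=\rho_r$. In particular, an action that is best under $w$ is never retired.

Second, the empirical utilities of the survivors differ by at most $\tau$ after Step 3, and by at most $4K\tau/\kappa+\tau$ after Step 2. A best action survives, so every survivor has $\Delta_a\le B\rho_r$, where $B=20K/\kappa+9$.

An action that is active during round $r\ge2$ therefore has $\Delta_a\le B\rho_{r-1}\le2B\rho_r$. The last bound also holds for $r=1$. Counting the initial rounds, the active actions, and the revisits separately gives
$$\sum_{t\in I}\Delta_{a_t}\le2KN+2BK\sum_{r\le T}\rho_r+\sum_{a\text{ retired}}\frac{T}{h_a}\,2B\rho_{r_a}=O(\sqrt{T\log T}),$$
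because $T\rho_{r_a}/h_a\le\sqrt{2T\log T}$. ∎

*Proof of part 2.* Since $u^*_w\ge u_\theta(w_0)=0$, the bounds (3) show that total utility in each trimmed epoch is at least $-o(T)$ on every path. There are at most $s+1$ alarm periods. At most one fallback period has negative utility. ∎

*Proof of part 1.* Fix a type and a $j$-change policy with $j\le s$.

**Alarms.** For each action $a$, list the deviations $z_t-m_{t,a}$ at its successive selections, and pad the list with zeros. The current mechanism is independent of the current action and the past. Each coordinate is thus a martingale difference sequence whose terms have conditional range at most one.

By the Azuma–Hoeffding inequality, the mean of a given block of length $\ell$ exceeds $\rho_\ell$ in absolute value with probability at most $2e^{-2\ell\rho_\ell^2}=2T^{-4}$. Let $\mathcal E$ be the event that this happens for no action, coordinate, or block. Then $\Pr(\mathcal E^c)\le4KT^{-2}$, so $\mathcal E^c$ contributes $o(1)$ to regret.

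On $\mathcal E$, the true mean menu fits any epoch during which the policy is constant. Every epoch that ends in an alarm therefore contains a change. Hence there are at most $j+1$ epochs, and the fallback is not reached.

**Regret within an epoch.** Work on $\mathcal E$, and let $w$ fit a trimmed epoch $I$. Regret in $I$ equals
$$\sum_{t\in I}\bigl[\max_au_\theta(m_{t,a})-u^*_w\bigr]+\sum_{t\in I}\Delta_{a_t}+\sum_{t\in I}\bigl[u_\theta(w_{a_t})-u_\theta(m_{t,a_t})\bigr].\tag{4}$$
The last two sums are $O(b_T)$ by (3) and the definition of $\mathcal E$.

To bound the first sum, divide $I$ into at most $s+1$ intervals on which the policy is constant. Let $J$ be one of them, let $a$ be a best action on $J$, and let $\ell$ be the number of selections of $a$ in $J$. Set $h=\lceil T^{1/3}\rceil$ in a commit epoch. In a comparison epoch, set $h=h_a$ if $a$ is retired during $I$, and $h=1$ otherwise.

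Action $a$ is played in every completed round divisible by $h$. A run of periods without $a$ therefore has length at most $K(h+1)$, and
$$|J|\le3Kh(\ell+1).$$
If $\ell=0$, then $J$ contributes $O(h)=O(\sqrt T)$ to the first sum in (4).

If $\ell\ge1$, the mean of these $\ell$ observations is within $\rho_\ell$ of both $w_a$ and the true mean. So $J$ contributes at most $|J|(4\rho_\ell-\Delta_a)$. Since $|J|\le6Kh\ell$, we have the two bounds
$$|J|\rho_\ell\le\sqrt{12KhT\log T},\qquad|J|\rho_\ell\le6Kh\sqrt{2\ell\log T}.$$
The first bound is $O(b_T)$ in a commit epoch, and also in a comparison epoch if $a$ is never retired. If $a$ is retired, then $\Delta_a>\rho_{r_a}$, so the contribution can be positive only if $\ell<16r_a$. The second bound is then $O(h_a\sqrt{r_a\log T})=O(\sqrt{T\log T})$.

Every epoch thus has regret $O(b_T)$ on $\mathcal E$. This proves the bound on $D^s_T$. If $j<f$, only comparison epochs occur, which proves the bound on $D^j_T$.

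**The bound on $D^f_T$.** Let $j=f\le s$. On $\mathcal E$, the first $f$ epochs contribute $O(\sqrt{T\log T})$. Let $F$ be the event that epoch $f+1$ begins and the policy is constant from its first period onward. On $\mathcal E$, if that epoch begins, all changes have occurred in earlier epochs. Then $F$ holds and there is no further alarm.

The event $F$ is determined when the epoch begins. Conditional on the history at that date and on $F$, each action's exploration outcomes are i.i.d. The expected utility gap of $\hat a$, counted as zero if $\hat a$ is never chosen, is therefore $O(N^{-1/2})=O(T^{-1/3})$. The rounds in which all actions are played occupy $O(T^{2/3})$ periods. The epoch thus contributes $O(T^{2/3})$ in expectation. ∎

## D Rent protection (Theorem 2, part 3, and Theorem 3)

The algorithm is deterministic, so a pure strategy of the principal determines one path of play for each type.

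**Lemma A.2.** *For every pure strategy of the principal, there is an $(s,f)$-partition such that types in the same cell have identical play throughout the first $s$ epochs.*

*Proof.* Let $C$ be a set of types with identical play before an epoch. It suffices to find a split of $C$ whose cells have identical play during the epoch, with the split coarse for a commit epoch and fine for a comparison epoch. If the horizon has already ended, no cutoffs are needed.

In a commit epoch, the types in $C$ see the same exploration outcomes. Their later play depends on the type only through $\hat a$. The types choosing a given action are defined by weak or strict linear inequalities in $\theta$, so they form an interval. There are at most $K$ such intervals, which gives a coarse split.

For a comparison epoch, we prove the following claim by induction on $|S|$. Suppose a set of ordinary types is at the same point of the procedure, with the same history, the same retirement dates, and active set $S$. Then a fine split with at most $|S|-1$ cutoffs divides them into cells with identical play for the rest of the epoch.

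These types behave identically until the next comparison in Step 1, since no other operation of an ordinary agent uses his type. If there is no further comparison, no cutoffs are needed. This covers the case $|S|=1$.

Otherwise, the comparison involves disjoint nonempty sets $S^-,S^+\subset S$. For types $\theta'>\theta$,
$$\phi(\theta')-\phi(\theta)\ge(\theta'-\theta)\Bigl(\min_{a\in S^+}\hat x_a-\max_{a\in S^-}\hat x_a\Bigr)>2\tau.$$
So at most one type becomes marginal. There is a cutoff $c\in(0,1)$ such that the types below $c$ keep $S^-$, the types above $c$ keep $S^+$, and the marginal type, if any, equals $c$. The marginal type is alone in his cell. Applying the induction hypothesis to the two other groups, we need at most
$$1+(|S^-|-1)+(|S^+|-1)\le|S|-1$$
cutoffs. This proves the claim. At the start of the epoch $|S|=K$, and the lemma follows. ∎

Now let excluded types pay $\varepsilon$, and define the resulting optimal revenue by
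$$R^\varepsilon=\varepsilon+\max_{(s,f)\text{-schemes}}\sum_i\pi_i(q_i-\varepsilon)\mathbf 1\{\theta_i\ge q_i\}.$$
Then $R^0=R_{s,f}(\pi)$ and $R^\varepsilon\le R_{s,f}(\pi)+\varepsilon$.

Let $\Omega_T$ be the set of vectors $(\bar x_{i,T},\bar p_{i,T})_i$ generated by pure strategies. Let $\Omega$ be the compact set of limits of such vectors along horizons tending to infinity.

**Lemma A.3.** *Every $(x_i,p_i)_i\in\Omega$ satisfies $\sum_i\pi_ip_i\le R^\varepsilon$. Suppose equality holds. If $\varepsilon>0$, then $x_i=1$ for all $i$. If $\varepsilon=0$, then $\theta_ix_i-p_i\ge u^*_{s,f}(\theta_i,\pi)$ for all $i$.*

*Proof.* Take pure strategies whose outcomes converge to $(x_i,p_i)_i$. Pass to a subsequence along which the partition in Lemma A.2 is constant and the bounded quantities below converge. Fix a cell $C$. We divide play into three parts and normalize all totals by $T$.

**The first $s$ epochs.** These are common to all types in $C$. Let $1-\gamma$ be their limiting share of the horizon, and let $(X^0,P^0)$ be their limiting allocation and payment. By (3), the lowest type in $C$ has nonnegative limiting utility in these epochs. Hence
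$$X^0\le1-\gamma,\qquad P^0\le X^0\min C.\tag{5}$$

**Epoch $s+1$.** Let $\Gamma_i\le\gamma$ be its limiting share of the horizon for type $\theta_i$. We claim that it contributes $\Gamma_i(X_i,P_i)$, where $(X_i,P_i)_{\theta_i\in C}$ is an incentive compatible and individually rational static mechanism.

Play in the first $N$ rounds is common to $C$. If the trimmed epoch contains fewer than $N$ complete rounds along a subsequence, then all $\Gamma_i$ are zero and we take the null mechanism.

Otherwise, let $\hat z$ be the common menu of mean outcomes in these rounds. It is within $\rho_N=o(1)$ of every type's fitting menu. Let $(X_i,P_i)$ be the limit of the average of $\hat z_{a_t}$ over the trimmed epoch of type $\theta_i$. The first bound in (3) shows that the epoch contributes $\Gamma_i(X_i,P_i)$.

If $\Gamma_i>0$, the second bound in (3) shows that $(X_i,P_i)$ maximizes $u_{\theta_i}$ over the convex hull of the limiting menu. If $\Gamma_i=0$, replace $(X_i,P_i)$ by such a maximizer. All types in $C$ now optimize over one set, which contains $(0,0)$. This proves the claim.

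Incentive compatibility makes $X_i$ nondecreasing. Write $X_i=\sum_{k\le i}\lambda_k$, where $\lambda_k\ge0$, $\sum_k\lambda_k\le1$, and indices range over the types in $C$. Individual rationality of the lowest type and the adjacent downward incentive constraints give
$$P_i\le\sum_{k\le i}\lambda_k\theta_k.\tag{6}$$

**The fallback.** Its limiting payment is at most $\varepsilon$ times its limiting allocation.

**Combining the parts.** Put $\Lambda_k=\gamma\lambda_k+X^0\mathbf 1\{\theta_k=\min C\}$. By (5), these weights sum to at most one in each cell. Since $\varepsilon<\theta_1$, (5) and (6) give
$$p_i-\varepsilon x_i\le X^0(\min C-\varepsilon)+\Gamma_i\sum_{k\le i}\lambda_k(\theta_k-\varepsilon)\le\sum_{k\le i}\Lambda_k(\theta_k-\varepsilon).\tag{7}$$
Multiplying by $\pi_i$ and summing over all types yields
$$\sum_i\pi_ip_i\le\varepsilon\sum_i\pi_ix_i+\sum_C\sum_{\theta_k\in C}\Lambda_k(\theta_k-\varepsilon)\,\pi\bigl(C\cap[\theta_k,1)\bigr)\le R^\varepsilon.\tag{8}$$

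Suppose equality holds. If $\varepsilon>0$, it requires $\sum_i\pi_ix_i=1$, so every $x_i$ equals one.

If $\varepsilon=0$, equality in (8) requires that, in each cell, $\Lambda$ be a probability vector supported on prices that are optimal for the cell. It also requires that the partition with these prices be an optimal scheme. By full support, both inequalities in (7) are equalities for every $i$. The second gives $\Gamma_iX_i=\gamma X_i$. Hence
$$x_i\ge X^0+\gamma X_i=\sum_{k\le i}\Lambda_k,\qquad p_i=\sum_{k\le i}\Lambda_k\theta_k.$$
It follows that $\theta_ix_i-p_i\ge\sum_k\Lambda_k(\theta_i-\theta_k)_+\ge u^*_{s,f}(\theta_i,\pi)$. ∎

**Lemma A.4.** *Against $\mathsf{GT}(s,f,\varepsilon)$, we have $\liminf_TV_T\ge R^\varepsilon$.*

*Proof.* For $\varepsilon=0$, use Theorem 1. For $\varepsilon>0$, run the strategy of Appendix A for a scheme attaining $R^\varepsilon$. If the agent buys in at least half of the first $L$ periods at the final price, keep that price. Otherwise, force the fallback as described below.

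By the last paragraph of Appendix A, this test selects exactly the excluded types with high probability. Play up to this point agrees with an $s$-change policy with high probability, so by Appendix C the fallback has not yet begun.

To force it, alternate the allocation of action $1$ between $0$ and $1$ in blocks of $\lceil T^{3/4}\rceil$ periods. Within an epoch, action $1$ is played at least once in every $O(\sqrt T)$ periods. A trimmed epoch containing two consecutive blocks would therefore contain $\Omega(T^{1/4})$ consecutive observations with allocation $0$, and similarly with allocation $1$. No menu fits both.

Alarm $s+1$ thus sounds within $O(T^{3/4})$ periods. The principal knows its date, because alarms depend only on observed play. From the next period she offers $(1,\varepsilon)$ at action $1$. Her revenue converges to $R^\varepsilon$. ∎

*Completion of the proofs.* Condition on the principal's randomization, which is independent of the type. This shows that the outcome vector of any strategy lies in the closed convex hull of $\Omega_T$. By compactness, $\sup_{o\in\Omega_T}\operatorname{dist}(o,\Omega)\to0$. Every limit point of outcome vectors is therefore a convex combination of points of $\Omega$.

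Lemmas A.3 and A.4 now give $V_T\to R^\varepsilon$. Along an asymptotically optimal sequence, every limit point is a convex combination of points that attain equality in Lemma A.3.

If $\varepsilon=0$, it follows that $g_i\ge u^*_{s,f}(\theta_i,\pi)$. For the reverse inequality, apply Theorem 1 to the optimal scheme that is worst for $\theta_i$. The resulting sequence is asymptotically optimal and gives him $u^*_{s,f}(\theta_i,\pi)$ in the limit. This proves part 3 of Theorem 2.

If $\varepsilon>0$, every limit point has $x_i=1$ for all $i$ and revenue $R^\varepsilon$. Hence
$$U=\mathbb E_\pi\theta-R^\varepsilon\ge\mathbb E_\pi\theta-R_{s,f}(\pi)-\varepsilon.$$
Letting $\varepsilon\downarrow0$ and using Corollary 1 proves Theorem 3. ∎

## E Unknown horizon (Theorem 4)

We may assume $\eta<\theta_1$. For $q\in(0,1)$, let $\nu_q$ be the stationary policy under which action $1$ always allocates and charges $1$ with probability $q$, and $0$ otherwise. All other actions yield $(0,0)$.

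The principal uses only the prices $(\theta_i+\theta_{i+1})/2$ and $\theta_i-\eta/2$. The corresponding policies have the same finite support, so their one-period likelihood ratios are bounded by some $M<\infty$.

Suppose she follows a predetermined sequence of these policies for $t$ periods and then uses $\nu_q$ forever. The law of play has density at most $M^t$ with respect to its law under $\nu_q$ throughout. For a type $\theta\ne q$, call a period an *error* if he buys when $\theta<q$ or fails to buy when $\theta>q$. Because the algorithm is horizon-free, its first $T'$ periods are governed by $\mathcal L(\theta,T')$ for every $T'$. The expected number of errors in periods $t+1,\dots,T'$ is therefore at most
$$M^tD^0_{T'}/|\theta-q|=o(T')\qquad(T'\to\infty).\tag{9}$$

The principal tests the $n-1$ midpoints one after another. By (9) and Markov's inequality, she can choose the test lengths successively so that, for every type and test, errors occur in at least half of the test's periods with probability at most $\eta/(2n)$. These lengths do not depend on $T$. Majority decisions then give an estimate $\hat\theta\in\Theta$ that is correct with probability at least $1-\eta/2$. She uses $\nu_{\hat\theta-\eta/2}$ thereafter.

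When $\hat\theta=\theta_i$ is correct, play can be coupled with play under the policy that runs the same tests and then uses $\nu_{\theta_i-\eta/2}$ regardless of their results. By (9), the expected number of missed purchases under that policy is $o(T)$. Hence
$$\liminf_T\bar p_{i,T}\ge(1-\eta/2)(\theta_i-\eta/2)\ge\theta_i-\eta.\qquad∎$$
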